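\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath}

\newtheorem{remark}[theorem]{Remark}
\newtheorem{exam}[theorem]{Example}

\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\LL{{\mathbb L}}
\def\cS{{\mathcal S}}
\def\cU{{\mathcal U}}
\def\cI{{\mathcal I}}
\def\lam{\lambda}
\def\eps{\varepsilon}
\def\diag{\mathop{\mathrm{diag}}}
\def\rank{\mathop{\mathrm{rank}}}
\def\sig{\mathop{\mathrm{sig}}}
\def\sgn{\mathop{\mathrm{sgn}}}
\def\adj{\mathop{\mathrm{adj}}}
\def\Res{\mathrm{Res}}

\title{Double ansatz spaces for multivariable systems and the parity obstruction to Hermitian linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider system matrices $\cS(\lam)$ with constant off-diagonal blocks and with diagonal blocks of sizes $n,r$ and degrees at most $m,k\ge 1$. We ask for a vector space of Hermitian pencils, depending continuously on $\cS$, which for every regular Hermitian $\cS$ contains regular pencils, all of them linearizations. We show that the least size of such pencils is $mn+kr$ when $m+k$ is even and $mn+kr+\min(n,r)$ when $m+k$ is odd. It is attained by explicit double ansatz spaces that obey an eigenvalue exclusion theorem. For any symmetric pattern of nonnegative degree bounds with positive diagonal, we show that the size can equal the generic number of eigenvalues if and only if a parity condition holds. For $m+k$ odd we also find, near each regular Hermitian system, the least size of a Hermitian linearization that depends differentiably on the coefficients.
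\end{abstract}

\section{Introduction}
Let $P(\lam)$ be a $\nu\times\nu$ matrix polynomial that is regular, that is, $\det P(\lam)\not\equiv0$. An $N\times N$ pencil $L(\lam)=\lam X+Y$ is a \emph{linearization} of $P(\lam)$ if it is unimodularly equivalent to $\diag(P(\lam),I_{N-\nu})$. A standard source of symmetric and Hermitian linearizations is the double ansatz space $\mathcal{DL}(P)$ of \cite{mmmm06,hmmt}. Its pencils are written down directly from the coefficients of $P$, and each regular one is a linearization. Moreover, for \emph{every} regular Hermitian $P$ the space contains a regular Hermitian pencil. We call a family of spaces with these last two properties \emph{complete}; see Definition~\ref{def:complete}.

Now consider the linear time invariant multivariable system
\[
A\Big(\frac{d}{dt}\Big)x(t)=B\Big(\frac{d}{dt}\Big)u(t),\qquad
y(t)=C\Big(\frac{d}{dt}\Big)x(t)+D\Big(\frac{d}{dt}\Big)u(t).
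\]
Here $A(\lam)$ is $n\times n$ of degree at most $m\ge1$, $D(\lam)$ is $r\times r$ of degree at most $k\ge1$, and $B(\lam),C(\lam)$ have degree at most $b\ge0$. The Rosenbrock system matrix and, for regular $A$, the transfer function are
\begin{equation}\label{sys}
\cS(\lam)=\left[\begin{array}{c|c}A(\lam)&-B(\lam)\\\hline C(\lam)&D(\lam)\end{array}\right],
\qquad G(\lam)=D(\lam)+C(\lam)A(\lam)^{-1}B(\lam).
\end{equation}
The system is called Hermitian if the coefficients of $\cS$ are Hermitian. A realization with Hermitian $A,D$ and $C=B^*$ takes this form when $(A,B)$ is replaced by $(-A,-B)$, which does not change $G$.

For $b=0$, Bist and Behera \cite{BB24}, extending work of Das and Alam \cite{DA19}, introduced two ansatz spaces of pencils of size $mn+kr$ in order to obtain symmetric and Hermitian linearizations. The intersection of these spaces reduces, up to scaling, to one pencil, which for $m,k\ge2$ is a Rosenbrock linearization only if $A_m$ and $D_k$ are nonsingular. The structured Fiedler-like pencils of \cite{BB26} need no such hypothesis on a block of odd degree, but they need it on a block of even degree. On the other hand, Dopico, Quintana and Van Dooren \cite{DQV22} construct a Hermitian linearization of any one Hermitian rational matrix. Its size depends on the ranks of Hankel matrices, so it does not depend continuously on the data. It has thus remained open whether system matrices have a counterpart of $\mathcal{DL}(P)$.

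We answer this question. For $b=0$, and more generally for $2b\le m+k$, the least size of the pencils in a complete Hermitian space is
\begin{equation}\label{answer}
\begin{cases} mn+kr&\text{if $m+k$ is even},\\ mn+kr+\min(n,r)&\text{if $m+k$ is odd}.\end{cases}
\end{equation}
The same numbers hold for real symmetric systems, and for complex symmetric systems when the pencils depend holomorphically on the coefficients. The results behind (\ref{answer}) are as follows.
\begin{itemize}
\item We construct double ansatz spaces for matrices whose entries have different degrees, and prove an eigenvalue exclusion theorem for them (Theorem~\ref{thm:excl}). No leading coefficient has to be nonsingular. For a minimal system with $A$ and $\cS$ regular, almost all of the pencils are also linearizations of $G$ in the sense of \cite{ADMZ} (Theorem~\ref{thm:G}).
\item For every symmetric pattern of nonnegative degree bounds with positive diagonal, we decide whether there is a complete Hermitian space whose size is the generic number of eigenvalues (Theorem~\ref{thm:parity}). When there is none, not even infinitely many continuous Hermitian linearizations of that size, each defined on an open set, can cover the regular Hermitian matrices of the pattern. For any number of subsystems whose coupling degrees are at most the means of their orders, we find the exact least size (Theorem~\ref{thm:size}).
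\item For $m+k$ odd and $2b<m+k$, we locate the obstruction exactly (Theorem~\ref{thm:local}). Near a given regular Hermitian system, the least size of a differentiable Hermitian linearization is
\[
mn+kr+\min(\dim\ker A_m,\ \dim\ker D_k),
\]
except in one explicitly described case, where it is $mn+kr$.
\end{itemize}

The construction combines two known ideas. One is the description of $\mathcal{DL}(P)$ by B\'ezoutians, due to Nakatsukasa, Noferini and Townsend \cite{NNT}. The other is the bordering used in the structured block Kronecker pencils of \cite{DPV}. In the scalar case the outcome is akin to the mixed B\'ezout--Sylvester matrices of elimination theory \cite[Chapter~12]{GKZ}. The lower bounds use signature counts of the kind familiar from the theory of the sign characteristic \cite{GLR,MNTX}. The closest earlier impossibility result is the theorem of De Ter\'an, Dopico and Mackey \cite{DDM} that there is no Hermitian companion form of even grade. That theorem concerns one formula valid for all polynomials, singular ones included, and for regular polynomials $\mathcal{DL}(P)$ circumvents it. The obstruction found here occurs at regular systems and cannot be circumvented by a choice of ansatz vector.

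The remaining sections are arranged as follows. Section~2 contains the definitions and two lemmas on signatures. In section~3 we construct the double ansatz spaces, and in section~4 we apply them to $G(\lam)$. In section~5 we compare the signature of a Hermitian linearization with that of $\cS(\lam)$. Section~6 derives the parity obstruction, and section~7 gives its local form.

{\bf Notation.} For $P(\lam)=\sum_j\lam^jP_j$ we put $P^*(\lam)=\sum_j\lam^jP_j^*$. The signature $\sig F$ of a Hermitian matrix $F$ is the number of its positive eigenvalues minus the number of its negative ones. The adjugate of $F$ is $\adj F$, and $e_j$ is the $j$-th unit vector. We write $\Lambda_p(x)=[1,x,\ldots,x^{p-1}]^T$, which is the $0\times1$ matrix when $p=0$.

\section{Basic results}
A \emph{degree pattern} is a symmetric $\nu\times\nu$ integer matrix $d$ with $d_{ij}\ge0$ and $d_{ii}\ge1$. Let $\mathbb P_d$ be the space of complex matrix polynomials $\cS$ with $\deg\cS_{ij}\le d_{ij}$, and let $\mathbb H_d$ be the real space of its Hermitian members. For (\ref{sys}) we have $\nu=n+r$, and the four blocks of $d$ have the constant entries $m,b,b,k$. The generic degree of $\det\cS$ is Jacobi's bound
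\[
J=\max_\pi\sum_i d_{i\pi(i)},
\]
where $\pi$ runs over all permutations.

\begin{definition}
A \emph{weight vector} for $d$ is an integer vector $w$ such that $w_i+w_j\ge2d_{ij}$ for all $i,j$. It is \emph{optimal} if $\sum_iw_i=J$.
\end{definition}

Every weight vector satisfies $w_i\ge1$ and $\sum_i w_i\ge J$. By Egerv\'ary's theorem \cite[Chapter~17]{Sch} there are integers $u_i,u_j'$ with $u_i+u'_j\ge d_{ij}$ and $\sum_i(u_i+u_i')=J$. Hence $w=u+u'$ is an optimal weight vector.

\begin{definition}
Let $\cU\subset\mathbb H_d$ be an open set of regular matrices. A \emph{Hermitian formula} of size $N$ on $\cU$ is a continuous map $\cS\mapsto L_\cS$ into the $N\times N$ Hermitian pencils such that $L_\cS$ is a linearization of $\cS$ for every $\cS\in\cU$.
\end{definition}

Nothing is assumed about the unimodular transformations or about infinite eigenvalues. The lower bounds use only the consequences
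\begin{equation}\label{basic}
\dim\ker L_\cS(x)=\dim\ker\cS(x),\qquad \det L_\cS(x)=\gamma(\cS)\det\cS(x)\qquad(x\in\C),
\end{equation}
where $\gamma$ is continuous and nowhere zero.

\begin{definition}\label{def:complete}
A \emph{complete Hermitian space} of size $N$ for $d$ is a family of $N\times N$ Hermitian pencils $L(v,\cS)$, linear in $v\in\R^q$ and continuous in $\cS\in\mathbb H_d$, such that for every regular $\cS$:
\begin{enumerate}
\item[(a)] $L(v,\cS)$ is regular for some, and hence for almost every, $v$;
\item[(b)] $L(v,\cS)$ is a linearization of $\cS$ whenever it is regular.
\end{enumerate}
\end{definition}

Regularity is an open condition. So a complete space provides a formula of the same size near every regular $\cS\in\mathbb H_d$. Real symmetric formulas and spaces are defined in the same way, with real symmetric $\cS$ and $L$. In the complex symmetric case we take $v\in\C^q$ and require holomorphic dependence on $\cS$.

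Note that each individual regular $\cS\in\mathbb H_d$ has a Hermitian linearization of size $J$. Indeed, its elementary divisors are closed under conjugation, so one can take a direct sum of canonical Hermitian blocks and an identity matrix.

\begin{lemma}\label{lem:cross}
Let $F(t)$ be Hermitian and differentiable at $t=0$. Let $p=\dim\ker F(0)$, and let $F_1$ be the compression of $F'(0)$ to $\ker F(0)$. Then $t^{-p}\det F(t)$ has a nonzero limit at $0$ if and only if $F_1$ is nonsingular. In that case, for small $t\ne0$,
\[
\sig F(t)=\sig F(0)+\sgn(t)\sig F_1 .
\]
\end{lemma}

\begin{proof}
The compression of $F(t)$ to the range of $F(0)$ is nonsingular for small $t$, and its Schur complement is $tF_1+o(t)$.
\end{proof}

\begin{lemma}\label{lem:four}
Let $\alpha,\beta\ge0$, and let $L^{\xi\zeta}$, $\xi,\zeta\in\{\pm1\}$, be four $N\times N$ Hermitian pencils whose determinants have degree $J$. Suppose that for each real $x$ of large modulus there are $c(x)\in\R$ and $\eps(x)\in\{\pm1\}$ such that
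\[
\sig L^{\xi\zeta}(x)=c(x)+\eps(x)\big(\xi\alpha+\sgn(x)\zeta\beta\big)\quad\text{for all }\xi,\zeta .
\]
Then $N\ge J+\min(\alpha,\beta)$.
\end{lemma}

\begin{proof}
Let $L=\lam X+Y$ be one of the pencils. Then $\rank X\ge J$, so for large $|x|$ we have $|\sig L(x)-\sgn(x)\sig X|\le N-J$. Adding these estimates at $x>0$ and at $-x$ gives
\[
\big|c(x)+c(-x)+(\eps(x)+\eps(-x))\xi\alpha+(\eps(x)-\eps(-x))\zeta\beta\big|\le2(N-J).
\]
If $\eps(x)=\eps(-x)$, the two choices of $\xi$ give $\alpha\le N-J$. Otherwise the two choices of $\zeta$ give $\beta\le N-J$.
\end{proof}

\section{Double ansatz spaces for Rosenbrock system matrices}
Let $w$ be a weight vector whose entries all have the same parity. Write
\[
w_i=q+2a_i,\qquad q\ge1,\quad a_i\ge0,\qquad N=\sum_iw_i,
\]
with integers $q$ and $a_i$. One may always take $q=\min_iw_i$. Then $\deg\cS_{ij}\le q+a_i+a_j$ for $\cS\in\mathbb P_d$.

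We form two matrices $P(x,y)$ and $Q(x,y)$ from $\cS$ by replacing each monomial $\lam^s$ in the entry $(i,j)$ by
\[
x^{\min(s,a_i)}y^{s-\min(s,a_i)}\quad\text{for }P,\qquad
x^{s-\min(s,a_j)}y^{\min(s,a_j)}\quad\text{for }Q.
\]
Thus $P(x,x)=Q(x,x)=\cS(x)$. The degrees of $P_{ij}$ in $(x,y)$ are at most $(a_i,q+a_j)$, and those of $Q_{ij}$ are at most $(q+a_i,a_j)$. Put
\[
\Lambda(x)=\diag\big(\Lambda_{q+a_1}(x),\ldots,\Lambda_{q+a_\nu}(x)\big),\qquad
\Phi(x)=\diag\big(\Lambda_{a_1}(x),\ldots,\Lambda_{a_\nu}(x)\big).
\]
We identify an \emph{ansatz vector} $v\in\C^q$ with the polynomial $v(x)=v^T\Lambda_q(x)$, and we set $f(x)=(x-\lam)v(x)$.

\begin{definition}
Define pencils $M(\lam)$ and $K(\lam)$ by
\begin{equation}\label{MK}
\Lambda(x)^TM(\lam)\Lambda(y)=\frac{f(x)P(x,y)-f(y)Q(x,y)}{x-y},\qquad
\Lambda(x)^TK(\lam)=f(x)\Phi(x)^T .
\end{equation}
The \emph{double ansatz space} $\mathbb{DL}_w(\cS)$ consists of the $N\times N$ pencils
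\[
\LL_v(\lam)=\begin{bmatrix}M(\lam)&K(\lam)\\K(\lam)^T&0\end{bmatrix},\qquad v\in\C^q .
\]
\end{definition}

The numerator in (\ref{MK}) vanishes for $x=y$, and its entry $(i,j)$ has degrees at most $(q+a_i,q+a_j)$. The quotient therefore has degrees at most $(q+a_i-1,q+a_j-1)$, and $M$ is well defined. Clearly $\LL_v$ is linear in $v$ and affine in $\cS$. If all $a_i$ vanish, we recover $\mathcal{DL}(\cS)$ in the form given in \cite{NNT}, up to ordering. If $q=1$, we obtain a pencil of block Kronecker type.

\begin{lemma}\label{lem:ansatz}
The pencil formed from $\cS^T$ and $v$ is $\LL_v^T$. Hence $\LL_v$ is symmetric if $\cS$ is symmetric, and Hermitian if $\cS$ is Hermitian and $v$ is real. Further, define $R(\lam)$ and $V$ by
\[
\Phi(x)^TR(\lam)=\frac{P(x,\lam)-\cS(\lam)}{x-\lam},\qquad\Lambda(x)^TV=v(x)I_\nu .
\]
Then
\begin{equation}\label{ansatz}
\LL_v(\lam)H(\lam)=\widehat V\cS(\lam),\qquad
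H(\lam)=\begin{bmatrix}\Lambda(\lam)\\-R(\lam)\end{bmatrix},\quad
\widehat V=\begin{bmatrix}V\\0\end{bmatrix}.
\end{equation}
\end{lemma}

\begin{proof}
Transposing $\cS$ replaces $P(x,y)$ by $Q(y,x)^T$ and $Q(x,y)$ by $P(y,x)^T$, and so replaces $M$ by $M^T$. For real $v$ the construction also commutes with conjugation of the coefficients. This proves the first assertions.

Since $f(\lam)=0$, we have $K(\lam)^T\Lambda(\lam)=0$. Setting $y=\lam$ in (\ref{MK}) gives
\[
\Lambda(x)^T\big(M(\lam)\Lambda(\lam)-K(\lam)R(\lam)\big)
=v(x)P(x,\lam)-v(x)\big(P(x,\lam)-\cS(\lam)\big)=v(x)\cS(\lam),
\]
which is the first block row of (\ref{ansatz}).
\end{proof}

Equation (\ref{ansatz}) is a right ansatz identity, with $H$ independent of $v$. Applying it to $\cS^T$ gives a left ansatz identity with the same ansatz vector. It also shows that $\dim\mathbb{DL}_w(\cS)=q$ when $\cS\neq0$.

Let $\Res(v,\det\cS)$ be the resultant for the formal degrees $q-1$ and $N$. If $v$ has degree $q-1$, leading coefficient $v_{q-1}$ and roots $\mu_1,\ldots,\mu_{q-1}$, it equals $v_{q-1}^N\prod_s\det\cS(\mu_s)$. We count $\infty$ as a root of a polynomial whose degree is less than its formal degree.

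\begin{theorem}[Eigenvalue exclusion]\label{thm:excl}
For all $\cS\in\mathbb P_d$ and $v\in\C^q$,
\begin{equation}\label{det}
\det\LL_v(\lam)=\pm\Res(v,\det\cS)\,\det\cS(\lam),
\end{equation}
with a sign independent of $v$ and $\cS$. If $\cS$ is regular and $v\ne0$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\LL_v$ is a linearization of $\cS$;
\item[(b)] $\LL_v$ is regular;
\item[(c)] $v$ and $\det\cS$ have no common root in $\C\cup\{\infty\}$.
\end{enumerate}
In that case $\ker\LL_v(\lam_0)=H(\lam_0)\ker\cS(\lam_0)$ for every $\lam_0\in\C$.
\end{theorem}

\begin{proof}
Both sides of (\ref{det}) are polynomials, homogeneous of degree $N$ in $v$. So we may assume that $v$ is monic of degree $q-1$ and that the roots $\mu_0=\lam,\mu_1,\ldots,\mu_{q-1}$ of $f$ are distinct. Let $\Delta$ be their Vandermonde determinant, and put
\[
T=[\Lambda(\mu_0),\ldots,\Lambda(\mu_{q-1}),E],
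\]
where $E$ consists of the unit vectors at the positions of $x^q,\ldots,x^{q+a_i-1}$ in each block of $\Lambda(x)$. Then $\det T=\pm\Delta^\nu$. By (\ref{MK}),
\[
\Lambda(\mu_s)^TK=0,\qquad\Lambda(\mu_s)^TM\Lambda(\mu_t)=\delta_{st}f'(\mu_s)\cS(\mu_s).
\]
Also, $U=E^TK$ is triangular with unit diagonal, because $f$ is monic of degree $q$. Thus
\[
\diag(T,I)^T\,\LL_v\,\diag(T,I)=
\begin{bmatrix}\bigoplus_s f'(\mu_s)\cS(\mu_s)&*&0\\ *&*&U\\0&U^T&0\end{bmatrix}.
\]
Since $\prod_sf'(\mu_s)=(-1)^{q(q-1)/2}\Delta^2$, taking determinants gives (\ref{det}).

It follows that (b) and (c) are equivalent, and clearly (a) implies (b). The rows of $H$ at the positions of $x^0$ in $\Lambda(x)$ form $I_\nu$. Adjoining the remaining unit vectors gives a matrix $[H,H']$ of determinant $\pm1$. By (\ref{ansatz}),
\[
\LL_v\,[H,H']=[\widehat V,\LL_vH']\,\diag(\cS,I).
\]
By (\ref{det}), $\det[\widehat V,\LL_vH']=\pm\Res(v,\det\cS)$. Under (c) this is a nonzero constant, which proves (a) and the formula for the kernel.
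\end{proof}

\begin{corollary}\label{cor:complete}
If $w$ is a weight vector whose entries have the same parity, then there are complete Hermitian, real symmetric and complex symmetric spaces of size $\sum_iw_i$.
\end{corollary}

\begin{proof}
Use the pencils $\LL_v$. For a regular $\cS$, condition (c) holds for $v(x)=(x-\mu)^{q-1}$, where $\mu$ is any real number with $\det\cS(\mu)\ne0$.
\end{proof}

\begin{exam}\label{ex}\rm
Let $m=4$, $k=2$, $b=0$ and $q=2$. For $v(x)=x$, with the rows and columns belonging to $A$ listed first, $\LL_v(\lam)$ is
\[
\left[\begin{array}{cccc|cc}
-\lam A_0&A_0-\lam A_1&A_1&0&\lam B&-B\\
A_0-\lam A_1&A_1-\lam A_2&A_2&-\lam I&-B&0\\
A_1&A_2&A_3+\lam A_4&I&0&0\\
0&-\lam I&I&0&0&0\\\hline
-\lam C&C&0&0&-\lam D_0&D_0\\
C&0&0&0&D_0&D_1+\lam D_2
\end{array}\right].
\]
It has size $4n+2r$. It is a linearization whenever $\cS(0)$ is nonsingular, whatever the ranks of $A_4$ and $D_2$.
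\end{exam}

\section{Double ansatz pencils for transfer functions}
Let $\cS$ be as in (\ref{sys}). Each row and each column of $\LL_v$ belongs to one of the indices $1,\ldots,n+r$. Listing first those that belong to $1,\ldots,n$, we write
\[
\LL_v=\left[\begin{array}{c|c}L_{11}&L_{12}\\\hline L_{21}&L_{22}\end{array}\right]
\]
and regard $\LL_v$ as a system matrix with state block $L_{11}$. Recall that a system matrix is \emph{minimal} if its first block row and first block column have full rank at every point of $\C$.

\begin{theorem}\label{thm:G}
Suppose that $\cS$ is minimal and that $A$ and $\cS$ are regular. Let $v$ have degree $q-1$ and no root in common with $\det A\cdot\det\cS$. Then $\LL_v$ is minimal, and its transfer function is unimodularly equivalent to $\diag(G,I)$. That is, $\LL_v$ is a linearization of $G$ in the sense of {\rm\cite{ADMZ}}.
\end{theorem}

\begin{proof}
The block $L_{11}$ is the pencil of section~3 formed from $A$, with the same $q$, $a_i$ and $v$. By Theorem~\ref{thm:excl}, $L_{11}$ and $\LL_v$ are linearizations of $A$ and $\cS$, respectively.

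Suppose that a null vector of $\LL_v(\lam_0)$ has second block zero. It equals $H(\lam_0)u$ with $\cS(\lam_0)u=0$, and its entries belonging to the index $i$ include $u_i$. Hence $u_i=0$ for $i>n$, and the minimality of $\cS$ gives $u=0$. The same argument applies to $\cS^T$, so $\LL_v$ is minimal.

By Rosenbrock's theorem \cite{Ros}, the finite pole and zero elementary divisors of the transfer function of a minimal system matrix are the elementary divisors of the state block and of the whole matrix, respectively. So the transfer function of $\LL_v$ and $\diag(G,I)$, which are both regular, have the same Smith--McMillan form.
\end{proof}

\begin{remark}\rm
In \cite{BB24} the off-diagonal blocks of the pencils are constant, and a Rosenbrock linearization must be reducible to $\cS$ by block diagonal transformations. Our pencils need not have these properties, as the ranks of the off-diagonal blocks in Example~\ref{ex} show. In the other direction, every Rosenbrock linearization is a linearization of $\cS$, so all the lower bounds below apply to Rosenbrock linearizations.
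\end{remark}

\section{Signatures of Hermitian linearizations}
The signs attached to the real eigenvalues of a single Hermitian linearization can be chosen freely. We now show that in a formula they are tied together, because real eigenvalues can be made to collide.

\begin{theorem}\label{thm:sign}
Let $L$ be a Hermitian formula on $\cU$, let $x\in\R$, and let $\mathcal C\subset\cU$ be convex. Assume one of the following.
\begin{enumerate}
\item[(a)] $\mathcal C$ is open and contains $\cS_1,\cS_2$ such that $\cS_1(x)=\cS_2(x)=0$, the derivative $\cS_1'(x)$ is definite, and $\cS_2'(x)$ has eigenvalues of both signs.
\item[(b)] $L$ is differentiable, and $\{\cS\in\mathcal C:\det\cS(x)=0\}$ is connected.
\end{enumerate}
Then there are $c\in\R$ and $\eps\in\{\pm1\}$ such that
\begin{equation}\label{law}
\sig L_\cS(x)=c+\eps\sig\cS(x)
\end{equation}
for all $\cS\in\mathcal C$ with $\det\cS(x)\ne0$. The same holds for real symmetric formulas.
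\end{theorem}

\begin{proof}
Partition an open set $\mathcal O\subset\cU$ into \emph{strata} according to the inertia of $\cS(x)$, and suppose that each stratum is connected. By (\ref{basic}), $L_\cS(x)$ has constant rank on a stratum, and hence constant signature. Let $\phi(\sigma)$ be this signature on the stratum where $\cS(x)$ is nonsingular with signature $\sigma$.

Let $\cS\in\mathcal O$, where $\cS(x)$ has signature $\sigma$ and nullity $p\ge1$. Let $E=\cS'(x)$ or, if $L$ is differentiable, let $E$ be any constant Hermitian matrix. Suppose that the compression of $E$ to $\ker\cS(x)$ is nonsingular, with signature $j$. We claim that
\begin{equation}\label{mean}
\phi(\sigma+j)+\phi(\sigma-j)=2\sig L_\cS(x),\qquad
|\phi(\sigma+1)-\phi(\sigma-1)|=2\ \text{ if }p=1 .
\end{equation}
For the first choice of $E$ put $F(t)=\cS(x+t)$ and $\widetilde F(t)=L_\cS(x+t)$. For the second put $F(t)=\cS(x)+tE$ and $\widetilde F(t)=L_{\cS+tE}(x)$. By (\ref{basic}), the equivalent conditions of Lemma~\ref{lem:cross} hold for both $F$ and $\widetilde F$. So (\ref{mean}) follows once we know that $\sig\widetilde F(t)=\phi(\sig F(t))$ for small $t\neq0$. For the second choice this is the definition of $\phi$. For the first, the matrices $L_{\cS(\,\cdot\,+s)}(x+t-s)$, with $s$ between $0$ and $t$, are nonsingular and join $\widetilde F(t)$ to $L_{\cS(\,\cdot\,+t)}(x)$. This proves the claim.

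In what follows we use that the Hermitian, or real symmetric, matrices with a given inertia in a spectral norm ball about $0$ form a connected set.

(a) Take $\mathcal O=\mathcal C$. Any $\cS\in\mathcal C$ is joined within its stratum, by two segments, first to $\cS_1+t(\cS-\cS_1)$ and then to $\cS_1+t\cS(x)$, where $t>0$ is small. Hence the strata are connected. The function $\phi$ is defined on $\{-\nu,-\nu+2,\ldots,\nu\}$.

Let $\sigma\ne\pm\nu$ lie in this set. Choose small constant Hermitian matrices $E_1,E_2$ of nullity two and signature $\sigma$, such that $\cS_2'(x)$ takes both signs on $\ker E_2$. Then $\cS_1+E_1$ and $\cS_2+E_2$ lie in one stratum. Formula (\ref{mean}) applies to them with $j=\pm2$ and $j=0$, respectively. Therefore
\begin{equation}\label{affine}
\phi(\sigma+2)+\phi(\sigma-2)=2\phi(\sigma),
\end{equation}
so $\phi$ is affine. Adding to $\cS_1$ a small constant matrix of nullity one and using the second part of (\ref{mean}) shows that its slope is $\pm1$.

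(b) Let $\cS_*\in\cU$ with $\cS_*(x)$ of nullity $p\ge1$. For $\cS$ near $\cS_*$, let $\Sigma(\cS)$ be the $p\times p$ Schur complement of $\cS(x)$ onto $\ker\cS_*(x)$. The constant coefficient of $\cS$ is free, so $\Sigma$ is a submersion. Thus $\cS_*$ has a neighbourhood $\mathcal O$ which is a product of two balls, with $\Sigma$ the first projection. Its strata are connected, and every inertia of $\Sigma$ occurs.

At a point of nullity two we can choose $E$ with $j=2$ and also with $j=0$, which gives (\ref{affine}). So $\phi$ is again affine, with slope $\eps=\pm1$. Taking $E=I$ in (\ref{mean}) shows that (\ref{law}) holds on all of $\mathcal O$, including the points where $\cS(x)$ is singular.

Every neighbourhood of such a point contains two different values of $\sig\cS(x)$, and so determines $\eps$. Hence $\eps$ is locally constant on $\{\cS\in\cU:\det\cS(x)=0\}$, and by hypothesis it takes one value on the part of this set in $\mathcal C$. With this value, $\sig L_\cS(x)-\eps\sig\cS(x)$ is locally constant on $\mathcal C$, and therefore constant.
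\end{proof}

\section{The parity obstruction}
Fix an optimal weight vector $w$. Call a position $(i,j)$ \emph{tight} if $w_i+w_j=2d_{ij}$. In that case $w_i$ and $w_j$ have the same parity. So a Hermitian matrix supported on the tight positions has the form $W_e\oplus W_o$, where the two blocks belong to the indices of even and of odd weight.

Some of these matrices are nonsingular. Indeed, a permutation attaining $J$ uses only tight positions. If $\Pi$ is its matrix, then $z\Pi+\bar z\Pi^T$ is nonsingular for all but finitely many $z$ on the unit circle. Let $s_e$ and $s_o$ be the largest signatures of nonsingular blocks $W_e$ and $W_o$, with the value $0$ for an empty block. Both are nonnegative, since a block may be replaced by its negative.

\begin{proposition}\label{prop:lower}
A Hermitian formula on a neighbourhood of the constant matrix $I_\nu$ has size $N\ge J+\min(s_e,s_o)$.
\end{proposition}

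\begin{proof}
We may assume that $\cU$ is a ball about $I_\nu$. Choose nonsingular $W_e,W_o$ attaining $s_e,s_o$, and put $W^{\xi\zeta}=\xi W_e\oplus\zeta W_o$. For a small $\delta>0$ the four matrices
\[
\cS^{\xi\zeta}(\lam)=I_\nu+\delta\big[W^{\xi\zeta}_{ij}\lam^{d_{ij}}\big]
\]
lie in $\cU$. The congruence by $\diag(|x|^{-w_i/2})$ takes $\cS^{\xi\zeta}(x)$ to $\delta[\sgn(x)^{d_{ij}}W^{\xi\zeta}_{ij}]+o(1)$ as $|x|\to\infty$. For $x<0$, a further congruence by $\diag((-1)^{\lfloor w_i/2\rfloor})$ takes the main term to $\delta(\xi W_e\oplus(-\zeta W_o))$. Hence $\deg\det\cS^{\xi\zeta}=J$ and, for large $|x|$,
\begin{equation}\label{sigtest}
\sig\cS^{\xi\zeta}(x)=\xi s_e+\sgn(x)\zeta s_o .
\end{equation}
In particular $N\ge J$, and we may assume that both parities occur.

Then $\nu\ge2$, and a tight position $(i,j)$ of even weights has $d_{ij}\ge2$. Put $F=-2(e_ie_j^T+e_je_i^T)$, so that $I+F$ has eigenvalues of both signs. For large $|x|$ the matrices
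\[
\cS_1(\lam)=(1-\lam/x)I,\qquad\cS_2(\lam)=(1-\lam/x)(I+\lam F/x)
\]
lie in $\cU$ and satisfy Theorem~\ref{thm:sign}(a) with $\mathcal C=\cU$. By (\ref{law}) and (\ref{sigtest}), Lemma~\ref{lem:four} applies to the linearizations of the four $\cS^{\xi\zeta}$.
\end{proof}

The next lemma tells us when this bound reduces to $N\ge J$. Its proof follows the usual decomposition of a pattern into fully indecomposable blocks.

\begin{lemma}\label{lem:round}
Let $\cI$ be a finite set and let $\Gamma\subset\cI\times\cI$ be symmetric. Suppose that there are nonsingular Hermitian matrices supported on $\Gamma$, and that all of them have signature zero. Then there are $g_i\in\{\pm1\}$, $i\in\cI$, with $\sum_ig_i=0$ and $g_i+g_j\ge0$ for all $(i,j)\in\Gamma$.
\end{lemma}

\begin{proof}
We use induction on $p=|\cI|$, the case $p=0$ being trivial. Suppose first that there are nonempty $X,Y\subset\cI$ with $|X|+|Y|=p$ and $\Gamma\cap(X\times Y)=\emptyset$.

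If $X\cap Y=\emptyset$, the matrices are direct sums over $X$ and $Y$. Changing the sign of one summand shows that both $X$ and $Y$ inherit the hypothesis, and induction applies.

Otherwise put $Z=X\cap Y$, $\cI'=(X\cup Y)\setminus Z$ and $Z'=\cI\setminus(X\cup Y)$, so that $|Z|=|Z'|$. In the order $Z,\cI',Z'$ the matrices have the form
\[
\begin{bmatrix}0&0&F\\0&W'&*\\F^*&*&*\end{bmatrix}.
\]
Such a matrix is nonsingular if and only if $F$ and $W'$ are, and its signature is then $\sig W'$. So $\cI'$ inherits the hypothesis. We extend its signs by $-1$ on $Z$ and $+1$ on $Z'$.

It remains to show that such sets $X,Y$ exist when $p\ge1$. Suppose that they do not. Choose a permutation $\pi$ with $(i,\pi(i))\in\Gamma$ for all $i$. For $i\ne j$, draw an arc $i\to j$ when $(i,\pi(j))\in\Gamma$. This digraph is strongly connected, since a nonempty proper subset $X$ with no outgoing arc would give a pair $X$, $Y=\pi(\cI\setminus X)$.

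Every arc therefore lies on a cycle. Summing cycles, we find positive arc weights for which inflow equals outflow at every vertex. The corresponding Laplacian has zero row and column sums, and it has rank $p-1$ by the maximum principle. Permuting its columns gives a real matrix $T$ with the same properties that is supported on $\Gamma$.

For all but finitely many $z$ on the unit circle, the Hermitian matrix $W=zT+\bar zT^T$ has rank $p-1$, and its kernel is spanned by the all-ones vector. Let $E$ be the zero-one matrix of $\Gamma$. By Lemma~\ref{lem:cross}, for small $t>0$ the matrices $W\pm tE$ are nonsingular and have different signatures. This contradicts the hypothesis.
\end{proof}

\begin{theorem}[Parity criterion]\label{thm:parity}
For a degree pattern $d$ the following are equivalent:
\begin{enumerate}
\item[(a)] there is a complete Hermitian space of size $J$;
\item[(b)] there is a Hermitian formula of size $J$ near every regular $\cS\in\mathbb H_d$;
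\item[(c)] there is a Hermitian formula of size $J$ near $I_\nu$;
\item[(d)] there is an optimal weight vector whose entries all have the same parity.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) are clear, and (d)$\Rightarrow$(a) is Corollary~\ref{cor:complete}. Assume (c), and let $w$ be optimal. By Proposition~\ref{prop:lower}, $s_e=0$ or $s_o=0$. Lemma~\ref{lem:round} then applies to the tight positions of the corresponding parity class $\cI$.

Put $w_i'=w_i+g_i$ for $i\in\cI$ and $w_i'=w_i$ otherwise. The entries of $w'$ have the same parity, and their sum is $J$. If exactly one of $i,j$ lies in $\cI$, then $w_i+w_j-2d_{ij}\ge1$. If both do, then either $w_i+w_j-2d_{ij}\ge2$, or the position is tight and $g_i+g_j\ge0$. Hence $w'$ is a weight vector.
\end{proof}

For a network of subsystems in which each coupling has degree at most the mean of the two orders, we obtain the exact number of extra rows.

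\begin{theorem}[Least size]\label{thm:size}
Suppose that $2d_{ij}\le d_{ii}+d_{jj}$ for all $i,j$. Let $\nu_e$ and $\nu_o$ be the numbers of even and of odd diagonal entries of $d$. Then the least size of a complete space, and also the least size of a formula near $I_\nu$, is
\[
\sum_id_{ii}+\min(\nu_e,\nu_o).
\]
This holds in the Hermitian and real symmetric cases with continuous dependence on $\cS$, and in the complex symmetric case with holomorphic dependence.
\end{theorem}

\begin{proof}
The weight vector $w_i=d_{ii}$ is optimal. Raising the weights of the smaller parity class by one and applying Corollary~\ref{cor:complete} gives the upper bound. All diagonal positions are tight, so $s_e=\nu_e$ and $s_o=\nu_o$ are attained by identity matrices. Proposition~\ref{prop:lower} now gives the Hermitian lower bound. With these choices its proof uses only real matrices, so it gives the real symmetric bound too. The complex symmetric bound is Proposition~\ref{prop:complex} below.
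\end{proof}

\begin{corollary}
For the system matrices {\rm(\ref{sys})}, the least size of a complete Hermitian space is $mn+kr+\min(n,r)$ if $m+k$ is odd and $2b<m+k$. In all other cases it is $J$.
\end{corollary}

\begin{proof}
For $2b\le m+k$ this is Theorem~\ref{thm:size}. Let $2b>m+k$, and assume by symmetry that $n\ge r$. Give the two blocks the weights $m$ and $2b-m$, which have the same parity. The total weight $2br+(n-r)m$ is attained by a permutation, so this weight vector is optimal.
\end{proof}

\subsection{Complex symmetric linearizations}
Signatures are not available in this case. Their role is taken by the monodromy of normalized eigenvectors. We use the theorem of Frobenius \cite{Fro} that a linear map of the complex symmetric $p\times p$ matrices into themselves which multiplies the determinant by a nonzero constant has the form $E\mapsto T^TET$.

\begin{proposition}\label{prop:complex}
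Under the hypothesis of Theorem~{\rm\ref{thm:size}}, a holomorphic complex symmetric formula near $I_\nu$ has size $N\ge J+\min(\nu_e,\nu_o)$.
\end{proposition}

\begin{proof}
Let $\cU$ be a ball about $I_\nu$ on which $L$ is defined and $\cS(0)$ is nonsingular. Choose $\rho$ such that $(1-\lam/x)I\in\cU$ for all complex $x$ with $|x|>\rho$.

\emph{Step 1: normalized eigenvectors.} Let $\cS=\diag(s_1,\ldots,s_\nu)\in\cU$, and suppose that $\cI=\{i:s_i(x)=0\}$ has $p\ge1$ elements. Let the columns of $Z=[z_i]_{i\in\cI}$ be a basis of $\ker L_\cS(x)$. For a symmetric matrix $E$ indexed by $\cI$, extended by zeros when added to $\cS$, put
\[
\Psi(E)=\frac{d}{dt}\Big|_{t=0}Z^TL_{\cS+tE}(x)Z .
\]
Comparing the coefficients of $t^p$ in (\ref{basic}) shows that $\det\Psi(E)$ is a fixed nonzero multiple of $\det E$. By the theorem of Frobenius we can choose $Z$ so that $\Psi(E)=E$. For nonsingular $E$ we then have $tL_{\cS+tE}(x)^{-1}\to ZE^{-1}Z^T$, and hence
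\begin{equation}\label{adj}
\adj L_{\cS+tE}(x)=t^{p-1}\gamma(\cS)\Big(\prod_{j\notin\cI}s_j(x)\Big)Z(\adj E)Z^T+O(t^p).
\end{equation}
The Taylor coefficients are polynomials in $E$, so (\ref{adj}) holds for singular $E$ as well.

\emph{Step 2: one common monodromy.} Let $\mathcal Z_i$ be the complex manifold of pairs $(\cS,x)$ with $\cS\in\cU$ diagonal, $|x|>\rho$ and $s_i(x)=0$. On $\mathcal Z_i$ the functions $s_j(x)$, $j\ne i$, are part of a coordinate system. By (\ref{basic}), $\adj L_\cS(x)$ vanishes wherever one of them does. Therefore
\[
\Theta_i=\frac{\adj L_\cS(x)}{\gamma(\cS)\prod_{j\ne i}s_j(x)}
\]
is holomorphic on $\mathcal Z_i$. Taking $E=I-e_ie_i^T$ in (\ref{adj}) shows that $\Theta_i=z_iz_i^T\ne0$ everywhere. Thus the vectors $\pm z_i$ form a double cover of $\mathcal Z_i$.

The fibres of $(\cS,x)\mapsto x$ are convex, so every $\mathcal Z_i$ deformation retracts onto the curve $x\mapsto((1-\lam/x)I,x)$. Along this curve $\cI$ contains all indices, and (\ref{adj}) shows that the nonzero matrices $z_iz_j^T+z_jz_i^T$ are single valued and continuous. Hence there is one sign $\eps$, independent of $i$, such that continuation along a loop in $\mathcal Z_i$ multiplies $z_i$ by $\eps^h$, where $h$ is the winding number of $x$.

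\emph{Step 3: a torus of systems.} Put $m_i=d_{ii}$, and choose distinct large numbers $\rho_i>\rho$. Consider the torus in $\cU$ formed by the matrices
\[
\cS=\diag(1-t_i\lam^{m_i}),\qquad|t_i|=\rho_i^{-m_i}.
\]
Each of them has $J$ simple eigenvalues. Write $L_\cS=\lam X+Y$. At a root $x$ of $s_i$, differentiating (\ref{basic}) in $x$ gives $z_i^TXz_i=s_i'(x)$. So $z_i^TYz_i=-xs_i'(x)=m_i$. Eigenvectors for distinct eigenvalues are $Y$-orthogonal.

Complex bundles with a nondegenerate symmetric form correspond to real bundles, because $O(N,\C)$ retracts onto $O(N)$. They therefore have Stiefel--Whitney classes, and the total class is multiplicative under orthogonal sums \cite{MS}. The bundle $(\C^N,Y)$ on the torus is trivial, since it extends over $\cU$. It is the orthogonal sum of bundles $\mathcal E_i$, spanned by the eigenvectors for the roots of $s_i$, and a bundle $\mathcal E_\infty$ of rank $N-J$.

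The vectors $\pm z_i/\sqrt{m_i}$ make $\mathcal E_i$ flat. By Step~2 its monodromy is trivial along the $t_j$-circle for $j\ne i$. Along the $t_i$-circle it is a signed $m_i$-cycle whose signs have product $\eps$, so its determinant is $(-1)^{m_i-1}\eps$. Thus $\mathcal E_i$ is pulled back from the $t_i$-circle. Its total class is $1+\theta_i$ if this determinant is $-1$, and $1$ otherwise, where $\theta_i$ is the mod~$2$ cohomology generator of that circle.

Since $\theta_i^2=0$, the total class of $\mathcal E_\infty$ is $\prod(1+\theta_i)$. The product is over the even $m_i$ if $\eps=1$ and over the odd $m_i$ if $\eps=-1$. It is nonzero in degree $\nu_e$ or $\nu_o$, respectively, and this degree cannot exceed the rank $N-J$.
\end{proof}

\section{Hermitian linearizations near a given system}
The matrix $I_\nu$ is a very degenerate system. We now determine all the regular systems (\ref{sys}) at which the obstruction occurs, for formulas that are differentiable. Assume that $m+k$ is odd and $2b<m+k$. Then $J=mn+kr$, and the coefficient of $\lam^J$ in $\det\cS$ is $\det A_m\det D_k$.

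Let $\cS_0$ be a regular Hermitian system matrix. Let $A_m$, $D_k$ and $C_b$ be the coefficients of $\lam^m$, $\lam^k$ and $\lam^b$ in its blocks $A$, $D$ and $C$, and put
\[
\alpha=\dim\ker A_m,\qquad\beta=\dim\ker D_k .
\]
We call $\cS_0$ \emph{exceptional} if $\alpha=\beta=1$ and $z^*C_bu\ne0$, where $u$ spans $\ker A_m$ and $z$ spans $\ker D_k$.

\begin{theorem}\label{thm:local}
Let $m+k$ be odd, let $2b<m+k$, and let $\cS_0$ be regular and Hermitian. The least size of a differentiable Hermitian formula on some neighbourhood of $\cS_0$ is $mn+kr$ if $\cS_0$ is exceptional, and
\[
mn+kr+\min(\alpha,\beta)
\]
otherwise. It is attained by a real analytic formula. The same holds in the real symmetric case.
\end{theorem}

\begin{proof}
The statement is symmetric in the two blocks, so we may assume that $m$ is even and $k$ is odd. After a constant block diagonal unitary congruence, the two kernels are coordinate subspaces. Let $\mathcal N$ be their direct sum. In the real symmetric case all choices below can be made real.

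\emph{Step 1: the system near infinity.} Put $\Omega=\diag(|\lam|^{-m/2}I_n,|\lam|^{-k/2}I_r)$, $\omega=\lam/|\lam|$ and $\eta=|\lam|^{b-(m+k)/2}$. As $|\lam|\to\infty$ and $\cS\to\cS_0$, we have $\eta\to0$ and
\[
\Omega\cS(\lam)\Omega=
\begin{bmatrix}\omega^mA_m+o(1)&\eta(\omega^bC_b^*+o(1))\\
\eta(\omega^bC_b+o(1))&\omega^kD_k+o(1)\end{bmatrix}.
\]
The compression of this matrix to $\mathcal N^\perp$ has a bounded inverse. Its Schur complement $\Sigma$ on $\mathcal N$ tends to zero, and the lower left $\beta\times\alpha$ block of $\Sigma$ is
\begin{equation}\label{off}
\Sigma_{21}=\eta\big(\omega^b\widehat C+o(1)\big),
\end{equation}
where $\widehat C$ is the compression of $C_b$ to the two kernels. To see (\ref{off}), note that the correction term in the Schur complement is a product of three bounded $2\times2$ block matrices. All three have off-diagonal blocks $O(\eta)$, and the two outer ones have diagonal blocks $o(1)$.

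\emph{Step 2: the lower bound.} Every neighbourhood of $\cS_0$ contains systems with $J$ finite eigenvalues, so $N\ge J$. Assume now that $\alpha,\beta\ge1$ and that $\cS_0$ is not exceptional. Let $L$ be a differentiable formula on a ball $\cU$ about $\cS_0$. Fix a small $\delta>0$, and let $x$ be real with $|x|$ large.

We alter $\cS_0$ only in its $\mathcal N\times\mathcal N$ block, and consider $\Sigma$ at $\lam=x$. Adding $\diag(\lam^mE_1,\lam^kE_2)$ to this block adds $\diag(E_1,\sgn(x)E_2)$ to $\Sigma$. If $\alpha=\beta=1$, then $\widehat C=0$. In that case we first make $\Sigma_{21}=0$, which by (\ref{off}) needs a change of size $o(1)$ in one entry of $C_b$ and in its conjugate entry.

Choose orthonormal bases of the two kernels in which $\Sigma_{21}$ is diagonal, with singular values $\sigma_i<\delta$. Let $\mathcal C_x$ be the set of systems obtained by choosing $E_1,E_2$ so that, in these bases,
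\[
\Sigma_{11}=\diag(t_1,\ldots,t_\alpha),\qquad\Sigma_{22}=\diag(t'_1,\ldots,t'_\beta),\qquad t_i,t_j'\in[-\delta,\delta].
\]
This is a convex subset of $\cU$. On it, $\det\cS(x)$ is a nonzero constant times the product of the factors $t_it_i'-\sigma_i^2$, $i\le\min(\alpha,\beta)$, and of the remaining variables. If $\alpha=\beta=1$, it is a multiple of $t_1t_1'$.

In every case the determinant is a product of at least two factors in disjoint sets of variables, and each factor has a zero in $\mathcal C_x$. Its zero set is a union of convex slices, each obtained by fixing the variables of one factor at a zero of that factor. Slices belonging to different factors intersect. Hence the zero set is connected, and Theorem~\ref{thm:sign}(b) applies to $\mathcal C_x$.

Let $\cS_x^{\xi\zeta}\in\mathcal C_x$ be given by $t_i=\xi\delta$ and $t_j'=\sgn(x)\zeta\delta$. The signature of $\cS_x^{\xi\zeta}(x)$ is $\xi\alpha+\sgn(x)\zeta\beta$, plus a term independent of $\xi,\zeta$. As $|x|\to\infty$, these systems converge to
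\[
\cS^{\xi\zeta}=\cS_0+\delta\diag(\xi\lam^m\Pi_A,\zeta\lam^k\Pi_D),
\]
where $\Pi_A,\Pi_D$ are the orthogonal projectors onto the two kernels. Now $\deg\det\cS^{\xi\zeta}=J$, so the finite eigenvalues are uniformly bounded on a small ball about $\cS^{\xi\zeta}$. For large $|x|$, the matrix $L_\cS(x)$ is therefore nonsingular throughout that ball, and has the same signature at $\cS_x^{\xi\zeta}$ as at $\cS^{\xi\zeta}$. By (\ref{law}), the linearizations of the four $\cS^{\xi\zeta}$ satisfy the hypothesis of Lemma~\ref{lem:four}. Thus $N\ge J+\min(\alpha,\beta)$.

\emph{Step 3: formulas of sizes $J+\alpha$ and $J+\beta$.} Give the two blocks the weights $m+1$ and $k$. Take $v(x)=(x-\mu)^{q-1}$, with $\mu$ real and $\cS_0(\mu)$ nonsingular. By Theorem~\ref{thm:excl}, $\LL_v$ is a Hermitian formula of size $J+n$ near $\cS_0$.

Let $j\le n$. Then $\deg\cS_{ij}<q+a_i+a_j$ for all $i$, so $P_{ij}$ has no term in $y^{q+a_j}$. Consequently the coefficient of $y^{q+a_j-1}$ in the entry $(i,j)$ of the quotient in (\ref{MK}) is the coefficient of $y^{a_j}$ in $Q_{ij}$. This does not contain $\lam$, and neither does the corresponding row of $K$. Thus $\LL_v$ has $n$ rows and $n$ columns that are free of $\lam$. Reading off the coefficient of $x^{q+a_i-1}$, we see that they meet in the coefficient of $\lam^m$ of $A$.

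At $\cS_0$ this Hermitian matrix has a nonsingular principal submatrix of order $n-\alpha$, which remains nonsingular nearby. The Schur complement of that submatrix in $\LL_v$ is a regular Hermitian pencil of size $J+\alpha$ with the same finite elementary divisors. It is a formula, rational in the coefficients of $\cS$. The weights $m$ and $k+1$ give a formula of size $J+\beta$ in the same way.

\emph{Step 4: the exceptional case.} By (\ref{off}), $\Sigma\ne0$ for $\cS$ near $\cS_0$ and $|\lam|\ge\rho$, if $\rho$ is large. All eigenvalues of $\cS$ with $|\lam|\ge\rho$ then have geometric multiplicity one. Enlarge $\rho$ so that the disc $|\lam|<\rho$ contains all $h<J$ finite eigenvalues of $\cS_0$. Near $\cS_0$ we have a real analytic factorization $\det\cS=p_1p_2$ into real polynomials. Here $p_1$ is monic of degree $h$ with its roots in the disc, and $p_2$ has degree at most $J-h$ and no root in the closed disc.

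Let $L_\cS=\lam X+Y$ be a formula from Step~3, and consider the spectral projector
\[
\Pi=\frac1{2\pi i}\oint_{|\lam|=\rho}L_\cS(\lam)^{-1}X\,d\lam .
\]
It is real analytic in $\cS$, has rank $h$, and satisfies $L_\cS\Pi=\Pi^*L_\cS$. Let $Z$ be a real analytic basis of its range. Then $Z^*L_\cS Z$ is an $h\times h$ Hermitian pencil whose elementary divisors are those of $\cS$ in the disc.

Next apply section~3 to the scalar polynomial $p_2$, with $w=q=J-h$ and $v(x)=x^{q-1}$. Since $p_2(0)\neq0$, this gives a real symmetric linearization of $p_2$ of size $J-h$. It has one elementary divisor at each root of $p_2$, and so does $\cS$. The direct sum of the two pencils is a real analytic Hermitian formula of size $J$.
\end{proof}

\begin{exam}\rm
Couple a second order system with $n=3$ to a first order system with $r=2$ through constant matrices, so that $J=8$. Suppose that $\rank A_2=\rank D_1=1$. Then $\alpha=2$ and $\beta=1$. Near any regular Hermitian system of this kind, minimal or not, there is no differentiable Hermitian linearization of size $8$, and there is one of size $9$.
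\end{exam}

\begin{thebibliography}{99}

\bibitem{ADMZ} A.~Amparan, F.~M. Dopico, S.~Marcaida, and I.~Zaballa, {\em Strong linearizations of rational matrices}, SIAM J. Matrix Anal. Appl., 39 (2018), pp.~1670--1700.

\bibitem{BB24} A.~Bist and N.~Behera, {\em Vector spaces of linearizations for multivariable state-space systems}, arXiv:2405.15819, 2024.

\bibitem{BB26} A.~Bist and N.~Behera, {\em Structured linearizations of structured rational matrices}, arXiv:2602.21211, 2026.

\bibitem{DA19} R.~K. Das and R.~Alam, {\em Affine spaces of strong linearizations for rational matrices and the recovery of eigenvectors and minimal bases}, Linear Algebra Appl., 569 (2019), pp.~335--368.

\bibitem{DDM} F.~De~Ter\'an, F.~M. Dopico, and D.~S. Mackey, {\em Spectral equivalence of matrix polynomials and the index sum theorem}, Linear Algebra Appl., 459 (2014), pp.~264--333.

\bibitem{DPV} F.~M. Dopico, J.~P\'erez, and P.~Van~Dooren, {\em Structured backward error analysis of linearized structured polynomial eigenvalue problems}, Math. Comp., 88 (2019), pp.~1189--1228.

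\bibitem{DQV22} F.~M. Dopico, M.~C. Quintana, and P.~Van~Dooren, {\em Strongly minimal self-conjugate linearizations for polynomial and rational matrices}, SIAM J. Matrix Anal. Appl., 43 (2022), pp.~1354--1381.

\bibitem{Fro} G.~Frobenius, {\em \"Uber die Darstellung der endlichen Gruppen durch lineare Substitutionen}, Sitzungsber. Preuss. Akad. Wiss. Berlin (1897), pp.~994--1015.

\bibitem{GKZ} I.~M. Gelfand, M.~M. Kapranov, and A.~V. Zelevinsky, {\em Discriminants, Resultants, and Multidimensional Determinants}, Birkh\"auser, Boston, 1994.

\bibitem{GLR} I.~Gohberg, P.~Lancaster, and L.~Rodman, {\em Spectral analysis of selfadjoint matrix polynomials}, Ann. of Math., 112 (1980), pp.~33--71.

\bibitem{hmmt} N.~J. Higham, D.~S. Mackey, N.~Mackey, and F.~Tisseur, {\em Symmetric linearizations for matrix polynomials}, SIAM J. Matrix Anal. Appl., 29 (2006), pp.~143--159.

\bibitem{mmmm06} D.~S. Mackey, N.~Mackey, C.~Mehl, and V.~Mehrmann, {\em Vector spaces of linearizations for matrix polynomials}, SIAM J. Matrix Anal. Appl., 28 (2006), pp.~971--1004.

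\bibitem{MNTX} V.~Mehrmann, V.~Noferini, F.~Tisseur, and H.~Xu, {\em On the sign characteristics of Hermitian matrix polynomials}, Linear Algebra Appl., 511 (2016), pp.~328--364.

\bibitem{MS} J.~W. Milnor and J.~D. Stasheff, {\em Characteristic Classes}, Princeton University Press, 1974.

\bibitem{NNT} Y.~Nakatsukasa, V.~Noferini, and A.~Townsend, {\em Vector spaces of linearizations for matrix polynomials: a bivariate polynomial approach}, SIAM J. Matrix Anal. Appl., 38 (2017), pp.~1--29.

\bibitem{Ros} H.~H. Rosenbrock, {\em State-Space and Multivariable Theory}, Nelson, London, 1970.

\bibitem{Sch} A.~Schrijver, {\em Combinatorial Optimization: Polyhedra and Efficiency}, Springer, Berlin, 2003.

\end{thebibliography}

\end{document}
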